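# How Non-Standard Must a Prior Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning and lexicographic revision can identify every learnable epistemic space, but sometimes only from a prior that is not well-founded. We ask which order types a successful prior can be forced to contain, and we answer this question for all countable order types. Our main result is that each such type $\tau$ has finitely many *obstructions*: a learnable space has a successful prior without a chain of type $\tau$ if and only if none of the obstructions reduces to it. One obstruction suffices when $\tau$ is indecomposable, while $\omega+\omega^*$ needs two. In particular, a well-founded prior is available exactly when the worlds, compared by their observable properties, contain no infinite descending chain. We give a sharp bound on the Spohn ordinals needed in that case. We also show that no other nontrivial order type has such a chain criterion. There is a learnable space with only finite and descending $\omega$-chains on which every successful prior contains a copy of the rationals.

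**Keywords:** Belief Revision, Formal Learning Theory, Plausibility Orders, Order Types, Epistemic Topology

## Introduction

An agent who learns by revising her beliefs must rank the possibilities before she has seen any data. Whether she will find the truth depends on this ranking, her *prior*. It is usual to think of the ranks as natural numbers or, following Spohn [16], as ordinals. But a learning problem may have no solution on such a scale. Which scales does a given problem admit, and what in the problem is responsible when it admits no simple one?

The question arises from two results of Baltag, Gierasimczuk, and Smets [4]. They prove that every space identifiable in the limit, in the sense of Gold [9], is identified by conditioning and by lexicographic revision from some prior. They also exhibit a learnable space on which no *standard*, i.e., well-founded, prior will do. Their example is a sequence of worlds, each with strictly fewer observable properties than the one before. This leaves open whether there are other reasons for abandoning standard priors, and how far from them one may have to go.

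We give an exact answer. Say that a space *forces* an order type if every successful prior contains a chain of that type. We show that, for each countable type, forcing is always explained by one of finitely many canonical spaces. For the infinite descending chain the only canonical space is the example just mentioned. For the rationals it is a tree in which every world has only finitely many worlds with more observable properties. So the need for a dense scale of plausibility can be invisible in the comparison of worlds by their observables. Our positive results hold for conditioning and for lexicographic revision. The negative ones hold for every method satisfying the first postulate of Darwiche and Pearl [8].

The paper draws on three lines of research. The first is the study of belief revision as learning [4, 11]. There, learnability has been characterized topologically [3, 7], and criteria are known for a *given* prior to succeed [2, 3]. These criteria are our starting point, but they do not say which order types can be avoided. The second is the theory of *extendible* order types, due to Bonnet, Pouzet, and Jullien [see 5, 10, 14]. It asks when a partial order without a chain of some type has a linear extension without one. Our way of assembling priors from pieces in Section 2 adapts arguments from that theory. The outcome differs, since a partial order without a dense chain always has a linear extension without one. The third is the search for canonical counterexamples among countable non-Hausdorff spaces by de Brecht [6], from which we borrow the idea of building them out of shrinking neighborhoods. Throughout we rely on Laver's analysis of scattered order types [12].

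## 1. Notation and basic definitions

We work in the setting of [4], with sound and complete data.

**Definition 1.** An *epistemic space* is a pair $(S,\mathcal O)$, where $S$ is a countable set of worlds and $\mathcal O$ is a countable family of subsets of $S$, the *observables*. We put $\mathcal O_s=\{p\in\mathcal O\mid s\in p\}$ and assume that this set is never empty. A *data stream for $s$* is an infinite sequence whose entries are exactly the members of $\mathcal O_s$. A map from finite data sequences to subsets of $S$ *identifies* the space if, on every stream for any $s$, its value is eventually always $\{s\}$. The space is *learnable* if some map identifies it.

We give $S$ the topology generated by $\mathcal O$. We write $t\sqsubseteq s$ if $\mathcal O_t\subseteq\mathcal O_s$, and we put
$$ {\downarrow}s=\{t\mid t\sqsubseteq s\},\qquad {\Downarrow}s={\downarrow}s\setminus\{s\}. $$
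The set ${\downarrow}s$ is the closure of $\{s\}$. Closed sets are closed downwards under $\sqsubseteq$, and open sets upwards.

By the tell-tale theorem [1, 4], a space is learnable iff each $s$ has a finite $D\subseteq\mathcal O_s$ such that $D\subseteq\mathcal O_t\subseteq\mathcal O_s$ implies $t=s$. Equivalently, *every set ${\Downarrow}s$ is closed*. In that case $\sqsubseteq$ is a partial order, whose strict part we denote by $\sqsubset$. From now on *space* means learnable epistemic space, possibly empty, and we name a space by its set of worlds. Every subset of a space, with the restricted observables, is again a space.

**Definition 2.** A *punctured neighborhood* of $x$ is a set $U\setminus{\downarrow}x$, where $U$ is open and $x\in U$.

If $V=U\setminus{\downarrow}x$ is such a set, then both $V$ and $V\cup\{x\}=U\setminus{\Downarrow}x$ are open, and $V$ contains every $y\sqsupset x$. The punctured neighborhoods of $x$ are closed under finite intersections. Those in a subspace $Y\ni x$ are the sets $V\cap Y$.

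### 1.1. Reliable priors

A *prior* is a total preorder $\preceq$ on the worlds, where $s\prec t$ means that $s$ is more plausible than $t$. On receiving $p$, conditioning deletes the worlds outside $p$. Lexicographic revision puts all worlds in $p$ before the others and keeps the order within both parts. The agent always conjectures the set of minimal worlds.

We call an iterated revision method *order-preserving* if revising by $p$ deletes no world in $p$ and does not change the order among such worlds. This is the semantic form of the first postulate of [8]. Conditioning, lexicographic revision, and minimal revision all satisfy it.

**Definition 3.** A prior is *reliable* if every $x$ has a punctured neighborhood $V$ such that $x\prec t$ for all $t\in V$.

The next proposition is essentially known [2, 3]. It allows us to leave the choice of method aside.

**Proposition 1.** *If an order-preserving method identifies a space from the prior $\preceq$, then $\preceq$ is reliable. If $\preceq$ is reliable, then both conditioning and lexicographic revision identify the space from it.*

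*Proof.* Suppose that an order-preserving method conjectures $\{x\}$ after finitely many data true in $x$, and let $E$ be their intersection. No world of $E$ has been deleted, and the order on $E$ is still the prior. Hence $x\prec t$ for all $t\in E\setminus\{x\}$.

Conversely, take $V$ as in Definition 3. On any stream for $x$, the intersection $E$ of the data is eventually included in the open set $V\cup\{x\}$. From then on $x$ is the only minimal world of $E$. Conditioning retains just $E$, and lexicographic revision puts $E$ before its complement. So both conjecture $\{x\}$. ■

If $\preceq$ is reliable, then $t\sqsubset s$ implies $t\prec s$, and every final segment of $\preceq$ is open. Restrictions of reliable priors to subspaces are reliable.

### 1.2. Order types

All order types are countable and linear. We write $\alpha\le\beta$ if $\alpha$ embeds in $\beta$, and $\alpha\equiv\beta$ if each embeds in the other. The empty type is $0$. The types of the natural numbers, the negative integers, and the rationals are $\omega$, $\omega^*$, and $\eta$. A type is *scattered* if $\eta$ does not embed in it. A type $\tau\neq0$ is *indecomposable* if $\tau\le\alpha+\beta$ implies $\tau\le\alpha$ or $\tau\le\beta$. A prior *contains* $\tau$ if it has a $\prec$-chain of type $\tau$, and otherwise it *omits* $\tau$.

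**Definition 4.** The *regular* types are generated as follows. Let each of $\sigma_0,\sigma_1,\ldots$ be $0$ or regular, and let each $\sigma_n$ embed in $\sigma_m$ for infinitely many $m$. Then
$$\rho=(\sigma_0+1)+(\sigma_1+1)+\cdots\qquad\text{and}\qquad\lambda=\cdots+(1+\sigma_1)+(1+\sigma_0)$$
are regular, with *components* $\sigma_n$.

We reserve the letters $\rho$ and $\lambda$ for these two forms, each given with its components. If all components are $0$, we obtain $\omega$ and $\omega^*$. The type $\rho$ embeds in each of its nonempty final segments, and $\lambda$ in each of its nonempty initial segments. Hence both are indecomposable, and
$$\sigma_n+1+\rho\le\rho,\qquad \lambda+1+\sigma_n\le\lambda. \tag{1}$$
In particular, $1+\rho\equiv\rho$ and $\lambda+1\equiv\lambda$. The type $\eta$ is also indecomposable, and $\eta+1+\eta\le\eta$.

We use Laver's theorem in the following form [12; see also 14, 15]. Let $H$ be the least class containing $1$ and closed under those sums $\tau_0+\tau_1+\cdots$ and $\cdots+\tau_1+\tau_0$ in which each $\tau_n$ embeds in infinitely many $\tau_m$. Then every nonzero countable scattered type is equivalent under $\equiv$ to a finite sum of members of $H$.

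**Proposition 2.** *Every nonzero type is equivalent to $\eta$ or to a finite sum of types each of which is $1$ or regular.*

*Proof.* A type that is not scattered is equivalent to $\eta$. It remains to show, by induction, that every member of $H$ other than $1$ is equivalent to a regular type. Given $\tau_0+\tau_1+\cdots$, put $\sigma_n=0$ if $\tau_n=1$, and otherwise take a regular $\sigma_n\equiv\tau_n$. These types satisfy Definition 4. We have $\tau_n\le\sigma_n+1$, and $\sigma_n+1\le\tau_m+\tau_{m+1}$ for infinitely many $m$. So the sum is equivalent to $\rho$. The reverse sums are symmetric. ■

## 2. Forcing an order type

**Definition 5.** A space *forces* $\tau$ if every reliable prior on it contains $\tau$. Otherwise it *avoids* $\tau$.

Every space forces $0$, and the empty space avoids every other type. If a subspace of $X$ forces $\tau$, then so does $X$.

To show that a type is avoided we assemble priors from pieces. Let $X$ be partitioned into sets $X_i$ indexed by a linear order, so that every union $\bigcup_{j\ge i}X_j$ is open. Then the ordered sum of reliable priors on the $X_i$ is reliable. Indeed, for $x\in X_i$ it suffices to intersect a neighborhood that works within $X_i$ with $\bigcup_{j\ge i}X_j$. In the simplest case, a closed set is placed before its complement.

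**Lemma 1.** *Let $\tau$ be infinite and indecomposable.*

(a) *If $X$ is the union of two subspaces avoiding $\tau$, one of which is open or closed, then $X$ avoids $\tau$.*

(b) *If ${\Downarrow}x$ avoids $\tau$ for every $x\in X$, then $X$ avoids $\tau+1$.*

(c) *If every $x\in X$ has a punctured neighborhood avoiding $\tau$, then $X$ avoids $1+\tau$.*

*Proof.* (a) The space splits into a closed and an open part, both avoiding $\tau$. By indecomposability, a finite sum of priors omitting $\tau$ omits $\tau$.

(b) By (a), each ${\downarrow}x$ avoids $\tau$. Enumerate $X$ as $x_0,x_1,\ldots$ and put $X_n={\downarrow}x_n\setminus\bigcup_{m<n}{\downarrow}x_m$. Choose reliable priors omitting $\tau$ on these sets. The sum $X_0+X_1+\cdots$ is reliable. A chain with a last element lies in finitely many summands, so it cannot have type $\tau+1$.

(c) By (a), $X$ is covered by open sets $W_0,W_1,\ldots$ avoiding $\tau$. Put $X_n=W_n\setminus\bigcup_{m<n}W_m$ and form the reliable sum $\cdots+X_1+X_0$ of priors omitting $\tau$. This time a chain with a first element lies in finitely many summands. ■

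A chain forced by a space may lie in different places for different priors. The next lemma shows that one of its points can nevertheless be fixed in advance.

**Lemma 2.** *Suppose that for some $x\in X$ the set ${\Downarrow}x$ forces $\alpha$ and every punctured neighborhood of $x$ forces $\beta$. Then $X$ forces $\alpha+1+\beta$. The converse holds if each of $\alpha,\beta$ is either $0$ or infinite and indecomposable.*

*Proof.* A reliable prior puts ${\Downarrow}x$ before $x$ and some punctured neighborhood after $x$. This gives the first claim.

For the converse, let $F$ be the set of worlds all of whose punctured neighborhoods force $\beta$. This set is closed. For if $x$ has a punctured neighborhood $V$ avoiding $\beta$, then each $z\in V$ has one too, namely $V\setminus{\downarrow}z$, so the open set $V\cup\{x\}$ misses $F$.

The space $X\setminus F$ avoids $1+\beta$, by Lemma 1(c) or, if $\beta=0$, because it is empty. Suppose that no $x$ is as required. Then $F$ avoids $\alpha+1$, by Lemma 1(b) or, if $\alpha=0$, because it is empty. Place $F$ before $X\setminus F$, using priors that witness these facts. The middle point of a chain of type $\alpha+1+\beta$ could lie in neither part. So $X$ avoids this type. ■

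For the types $\lambda$ it is convenient to record the result of iterating Lemma 2.

**Definition 6.** A *$\lambda$-descent* is a sequence $x_0\sqsupset x_1\sqsupset\cdots$ such that $V\cap{\Downarrow}x_n$ forces $\sigma_n$, for every $n$ and every punctured neighborhood $V$ of $x_{n+1}$.

A $\lambda$-descent in a subspace is also one in the whole space.

**Lemma 3.** *A space forces $\lambda$ iff it has a $\lambda$-descent. For any $\lambda$-descent, every ${\Downarrow}x_m$ forces $\lambda$.*

*Proof.* Let $X$ force $\lambda$, and hence $\lambda+1$. Lemma 2 gives $x_0$ such that ${\Downarrow}x_0$ forces $\lambda$. If ${\Downarrow}x_n$ forces $\lambda$, then by (1) it forces $\lambda+1+\sigma_n$. Lemma 2, applied within ${\Downarrow}x_n$, gives the next term.

Conversely, given a descent, every reliable prior has a chain of type $\sigma_n$ strictly between $x_{n+1}$ and $x_n$. So on ${\Downarrow}x_m$ it contains a nonempty initial segment of $\lambda$, and hence $\lambda$. This argument applies equally to reliable priors defined only on ${\Downarrow}x_m$. ■

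## 3. Patterns and obstructions

Lemma 2 suggests two ways of moving on from a world: to the worlds below it, or to those near it. We describe combinations of such moves by trees.

**Definition 7.** A *pattern* is a countable rooted tree $P$, with all nodes at finite depth, whose edges are marked *down* or *near*. The *game of $P$ on $X$* has positions $(a,Y)$, where $a$ is a node and $Y\subseteq X$. It starts at the root with $Y=X$.

At $(a,Y)$, Builder chooses $x\in Y$, and she loses if $Y$ is empty. Challenger then chooses an edge from $a$ to a child $b$. For a down edge the next position is $(b,Y\cap{\Downarrow}x)$. For a near edge he also chooses a punctured neighborhood $V$ of $x$, and the next position is $(b,Y\cap V)$. If $a$ has no child, the play stops after Builder's move.

The space $X$ *realizes* $P$ if Builder has a strategy that never loses. A pattern *defines* the class of spaces that realize it.

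Each pattern has a canonical realization, which is the easiest one in the following sense.

**Definition 8.** A *reduction* of $Y$ to $X$ is a continuous map $f:Y\to X$ such that every $y$ has a punctured neighborhood on which $f$ does not take the value $f(y)$.

This is a translation of one learning problem into another. Every observation about $f(y)$ follows from finitely many observations about $y$. Once $f(y)$ is known, finitely many observations determine $y$.

**Definition 9.** The worlds of $\mathbb D_P$ are the finite paths from the root of $P$, with a positive integer label on each near edge of the path. We say that $w$ *leaves $u$ by* $e$ if $w$ extends $u$, labels included, and $e$ is its next edge. Let $A(w)$ consist of $w$ and all $u$ that $w$ leaves by a down edge. The observables are the sets
$$p_k(w)=A(w)\cup\{y\mid y\text{ leaves some }u\in A(w)\text{ by a near edge with label}\ge k\},\qquad k\ge1.$$

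**Lemma 4.** *In $\mathbb D_P$ we have $w\sqsubseteq u$ iff $u\in A(w)$. Moreover, $\mathbb D_P$ is learnable and realizes $P$.*

*Proof.* We first check that $y\in p_k(w)$ implies $p_k(y)\subseteq p_k(w)$. If $y\in A(w)$, then $A(y)\subseteq A(w)$. Otherwise $y$ leaves some $u\in A(w)$ by a near edge with label at least $k$. Each member of $A(y)$ then either belongs to $A(u)\subseteq A(w)$ or leaves $u$ by that same edge, as do all its extensions. In both cases the inclusion follows. Hence the sets $p_k(w)$, for $k\ge 1$, form a neighborhood base at $w$.

A path has only finitely many labels, so the intersection of this base is $A(w)$. This proves the first claim. Thus ${\Downarrow}w$ consists of the paths that leave $w$ by a down edge. None of these lies in $p_1(w)$, so $\{p_1(w)\}$ is a tell-tale for $w$.

In the game, Builder ensures that the current set includes some path $w$ ending at the current node, together with all its extensions. She plays $w$. All paths leaving $w$ by a down edge lie in ${\Downarrow}w$. Any punctured neighborhood of $w$ contains all paths leaving $w$ by a near edge with a sufficiently large label. So she can always continue. ■

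**Lemma 5.** *If $Y$ realizes $P$ and reduces to $X$, then $X$ realizes $P$. A space $X$ realizes $P$ iff $\mathbb D_P$ reduces to $X$.*

*Proof.* Let $f:Y\to X$ be a reduction. If $z\sqsubset y$, then $f(z)\sqsubseteq f(y)$ by continuity. Also $f(z)\ne f(y)$, since $y$ lies in every punctured neighborhood of $z$. So $f$ maps ${\Downarrow}y$ into ${\Downarrow}f(y)$. If $V$ is a punctured neighborhood of $f(y)$, then $V\cup\{f(y)\}$ is open, so $f$ maps some punctured neighborhood of $y$ into $V$. Builder can therefore play on $X$ the images of her moves on $Y$. This proves the first claim and, by Lemma 4, one half of the second.

Now fix a winning strategy for Builder on $X$. List the observables of $X$ as $q_1,q_2,\ldots$, with repetitions allowed. Let $N_j(x)$ be the intersection of those among $q_1,\ldots,q_j$ that contain $x$, or $X$ if there are none. A world $w$ of $\mathbb D_P$ determines a finite play: Challenger follows $w$, and on a near edge labeled $j$ he answers the move $x$ with $N_j(x)\setminus{\downarrow}x$. Let $f(w)$ be Builder's move at the last node. The sets in a play decrease, so:

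- if $y$ leaves $u$ by a down edge, then $f(y)\sqsubset f(u)$;
- if $y$ leaves $u$ by a near edge labeled $j$, then $f(y)\in N_j(f(u))\setminus{\downarrow}f(u)$.

Suppose that $f(w)\in q_i$. By the first fact, $f(u)\in q_i$ for all $u\in A(w)$. By the second, $f$ maps all of $p_i(w)$ into $q_i$. So $f$ is continuous.

Finally, let $y\in p_1(w)\setminus\{w\}$. If $y\in A(w)$, then $f(w)\sqsubset f(y)$. Otherwise there is $u\in A(w)$ with $f(y)\notin{\downarrow}f(u)$, whereas $f(w)\in{\downarrow}f(u)$. In both cases $f(y)\ne f(w)$. ■

We can now settle the indecomposable types.

**Theorem 1.** *For every indecomposable $\tau$ there is a space $\mathbb D_\tau$ such that, for every space $X$, exactly one of the following holds:*

(1) *$X$ has a reliable prior omitting $\tau$;*

(2) *$\mathbb D_\tau$ reduces to $X$.*

*Proof.* By Lemma 5 it suffices to find a pattern $P_\tau$ defining the spaces that force $\tau$, and to put $\mathbb D_\tau=\mathbb D_{P_\tau}$. By Proposition 2 we may assume that $\tau$ is $1$, $\eta$, or regular. For $1$ we take a single node. For regular types we use induction on Definition 4.

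*The type $\lambda$.* Take an infinite path $a_0,a_1,\ldots$ of down edges. Whenever $\sigma_n\ne0$, attach $P_{\sigma_n}$ to $a_{n+1}$ by a near edge. By the induction hypothesis, Builder can win exactly when she can make her moves along the path a $\lambda$-descent. Now apply Lemma 3.

*The type $\rho$.* Take an infinite path $a_0,a_1,\ldots$ of near edges. Whenever $\sigma_n\ne0$, attach $P_{\sigma_n}$ to $a_n$ by a down edge.

If the current set $Y$ at $a_n$ forces $\rho$, then it forces $\sigma_n+1+\rho$. Lemma 2 supplies a move $x$ such that $Y\cap{\Downarrow}x$ forces $\sigma_n$ and every possible set at $a_{n+1}$ forces $\rho$. So Builder wins if $X$ forces $\rho$.

Conversely, fix a winning strategy and a reliable prior. Let Challenger follow the path, always choosing a neighborhood that lies strictly after Builder's last move. This produces sets $Y_n$ and moves $x_0\prec x_1\prec\cdots$. Each $Y_n\cap{\Downarrow}x_n$ forces $\sigma_n$. It lies before $x_n$ and, if $n>0$, after $x_{n-1}$. So the prior contains $\rho$.

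*The type $\eta$.* Give every node one child by a down edge and one by a near edge. Since $\eta+1+\eta\le\eta$, Lemma 2 allows Builder to stay within sets forcing $\eta$.

Conversely, fix a winning strategy and a reliable prior, and let Challenger choose his neighborhoods as above. Then every node receives one move of Builder. All moves in its down subtree come strictly before that move, and all moves in its near subtree come strictly after it. The moves are thus ordered like the nodes of the infinite binary tree from left to right, which is an order of type $\eta$. ■

For example, $P_\omega$ is a path of near edges. It is realized exactly when some nonempty subspace has no isolated points, a condition familiar from the study of mind-change bounds [7, 13]. We next consider $\omega^*$ and $\eta$.

## 4. Standard priors

A prior is standard iff it omits $\omega^*$. The space $\mathbb D_{\omega^*}$ has worlds $w_0,w_1,\ldots$ and observables $\{w_0,\ldots,w_n\}$. This is precisely the counterexample of [4], which therefore accounts for every failure of standard learning by conditioning or lexicographic revision.

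**Theorem 2.** *A learnable space is identified by conditioning, or by lexicographic revision, from some standard prior iff it has no infinite sequence of worlds with $\mathcal O_{s_0}\supsetneq\mathcal O_{s_1}\supsetneq\cdots$. If it has such a sequence, then no order-preserving method identifies it from a standard prior.*

*Proof.* Such a sequence is just an $\omega^*$-descent. Apply Lemma 3 and Proposition 1. ■

We can also say how many Spohn ordinals are needed. If $\sqsubset$ is well-founded, define the *height* of $X$ recursively by $h(X)=\sup\{h({\Downarrow}x)+1\mid x\in X\}$.

**Theorem 3.** *Let $\gamma\ge1$ be a countable ordinal. Every space of height at most $\gamma$ has a reliable well-order of type at most $\omega^\gamma$. Some space of height at most $\gamma$ forces $\omega^\gamma$.*

*Proof.* We show by induction on the height that $X$ has a reliable well-order of type at most $\omega^{h(X)}$. The empty space is trivial. Otherwise, by placing $x$ after ${\Downarrow}x$ we obtain a reliable well-order on ${\downarrow}x$ of type at most $\omega^{h({\Downarrow}x)}+1<\omega^{h(X)}$. Assemble these as in Lemma 1(b). An $\omega$-sum of ordinals below $\omega^{h(X)}$ is at most $\omega^{h(X)}$.

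For the second claim, note that $\omega^\gamma$ is regular. If $\gamma>1$, we take the components $\omega^{\gamma_n}$, where $(\gamma_n)$ lists every ordinal in $[1,\gamma)$ infinitely often. By Theorem 1, $\mathbb D_{\omega^\gamma}$ forces $\omega^\gamma$. We bound its height by induction, using Lemma 4. For $\gamma=1$ there are no down edges, so the height is $1$. Let $\gamma>1$. If $u$ has no down edge, then ${\Downarrow}u$ is order-isomorphic to some $\mathbb D_{\omega^{\gamma_n}}$ and has height less than $\gamma$. Every other world lies below such a $u$. So the height is at most $\gamma$. ■

## 5. Dense priors

A space with a dense $\sqsubset$-chain obviously forces $\eta$. Theorem 2, together with the extension theorem for scattered partial orders [5], might suggest that there is no other reason for density. This is false.

**Theorem 4.** *There is a learnable space in which every world has only finitely many worlds $\sqsubset$-above it, but every prior from which an order-preserving method identifies the space contains $\eta$.*

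*Proof.* The space $\mathbb D_\eta$ forces $\eta$ by Theorem 1. By Lemma 4, the worlds above $w$ belong to the finite set $A(w)$. Now apply Proposition 1. ■

The same happens in a more concrete problem. Let the worlds be the finite sequences of natural numbers. For each sequence $u$, the agent can observe 'the actual sequence does not extend $u$' and 'the actual sequence does not properly extend $u$'. (With only the first kind of observable this is the space $S_0$ of [6].) Here $t\sqsubseteq s$ iff $t$ extends $s$. The second kind of observable provides tell-tales, so the space is learnable.

To see that it realizes $P_\eta$, suppose that the current set contains all extensions of $s$, and let Builder play $s0$. The set ${\Downarrow}(s0)$ contains all extensions of $s00$. Any finitely many observables true in $s0$ concern sequences $u_1,\ldots,u_r$, none of which is an initial segment of $s$. Choose $k\ge1$ such that no $u_i$ extends $sk$. Then all extensions of $sk$ satisfy these observables and lie outside ${\downarrow}(s0)$. So Builder can always continue.

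Consequently, no assignment of ranks from a scattered scale solves this problem by an order-preserving method. This excludes the ordinals, the integers, and all their finite lexicographic products.

**Corollary 1.** *Among the types $\tau$ with at least two elements, $\omega^*$ is the only one such that every space without a $\sqsubset$-chain of type $\tau$ avoids $\tau$.*

*Proof.* Theorem 2 covers $\omega^*$. Any other infinite type fails to embed in $\omega^*$. The space $\mathbb D_\eta$ has no chain of such a type, yet forces it. For finite types use $\mathbb D_\omega$, in which no two worlds are comparable. ■

## 6. Arbitrary order types

We now turn to finite sums of indecomposable types. A prior can omit such a sum in several different ways, and we need a small calculus to keep track of them.

A *property* is a class of spaces, closed under homeomorphism, that does not contain the empty space and contains $X$ whenever it contains a subspace of $X$. It is *prime* if, whenever a space with the property is the union of two closed sets, one of them has the property. For $\tau\neq 0$ we write $[\tau]$ for the property of forcing $\tau$.

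**Definition 10.** Let $\Phi$ and $\Psi$ be properties. Let $\partial_\Psi X$ be the set of $x\in X$ all of whose punctured neighborhoods have $\Psi$. We define three further properties.

- $X$ has $\Phi\lhd\Psi$ iff $\partial_\Psi X$ has $\Phi$.
- $X$ has $\Phi*\Psi$ iff, for every closed $F\subseteq X$, either $F$ has $\Phi$ or $X\setminus F$ has $\Psi$.
- $X$ has $\mathrm{Des}_\lambda\Phi$ iff it has a $\lambda$-descent in which every ${\Downarrow}x_n$ has $\Phi$.

The operation $*$ is the one that corresponds to addition.

**Lemma 6.** *For nonzero $\alpha$ and $\beta$,*
$$[\alpha+\beta]=([\alpha+1]*[\beta])\ \wedge\ ([\alpha]*[1+\beta]).$$

*Proof.* If a conjunct fails, take a closed $F$ witnessing this and place it before its complement, using priors that omit the two types concerned. The sum omits $\alpha+\beta$.

Conversely, let a reliable prior omit $\alpha+\beta$. Let $F$ be the set of worlds that have no chain of type $\alpha$ strictly before them. It is an initial segment, hence closed, and the prior on $F$ omits $\alpha+1$. If the prior on $X\setminus F$ omits $\beta$, the first conjunct fails. Otherwise the prior on $F$ omits $\alpha$. By the definition of $F$, the prior on $X\setminus F$ omits $1+\beta$. So the second conjunct fails. ■

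Our aim is to eliminate $*$ in favor of the other two operations, which can be expressed by patterns. We first collect some facts about $\partial$.

**Lemma 7.** *Let $U$ be open and let $F,G$ be closed in $X$.*

(a) *$\partial_\Psi X$ is closed, and $\partial_\Psi U=U\cap\partial_\Psi X$.*

(b) *For $x\in X$, we have $x\in\partial_\Psi F$ iff $V\cap F$ has $\Psi$ for every punctured neighborhood $V$ of $x$.*

(c) *$\partial_{\Phi\vee\Psi}X=\partial_\Phi X\cup\partial_\Psi X$. If $\Psi$ is prime, then $\partial_\Psi(F\cup G)=\partial_\Psi F\cup\partial_\Psi G$.*

(d) *$(\Theta\lhd\Phi)\lhd\Psi=\Theta\lhd(\Phi\lhd\Psi)$.*

*Proof.* (a) Closedness is shown as in Lemma 2. The equality holds because it suffices to test the neighborhoods included in $U$.

(b) The right-hand side implies that every neighborhood of $x$ meets $F$, so $x\in F$. For $x\in F$ the claim is the definition.

(c) If each of two alternatives fails for some punctured neighborhood, then both fail for the intersection of these neighborhoods. For the second equality, combine this with (b).

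(d) By (a) and (b), $x\in\partial_\Phi\partial_\Psi X$ iff $\partial_\Psi V$ has $\Phi$ for every punctured neighborhood $V$ of $x$. This says that $x\in\partial_{\Phi\lhd\Psi}X$. ■

**Definition 11.** *Heads* and *simple properties* are generated simultaneously. The properties $[1]$, $[\rho]$, and $[\rho+1]$ are heads, and so is $\mathrm{Des}_\lambda\Phi$ whenever $\Phi$ is simple. If $\Theta$ is a head and $\Psi$ is simple, then $\Theta\lhd\Psi$ is simple. Every head is simple.

For instance, $[\lambda]=\mathrm{Des}_\lambda[1]$ by Lemma 3. Every head $\Theta$ other than the $[\rho]$ is *principal*: if $X$ has $\Theta$, then so does ${\downarrow}x$ for some $x\in X$. For $[\rho+1]$ this follows from Lemma 2, and for $\mathrm{Des}_\lambda\Phi$ we take the first term of the descent.

**Lemma 8.** *Every simple property is prime and is defined by a pattern. If $\Phi$ and $\Psi$ are simple, then so is $\Phi\lhd\Psi$.*

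*Proof.* We use induction on Definition 11. Principal properties are prime, and $[\rho]$ is prime by Lemma 1(a). By Lemma 7(a,c), $\Theta\lhd\Psi$ is prime if $\Theta$ and $\Psi$ are. Closure under $\lhd$ follows from Lemma 7(d) by induction on $\Phi$.

The proof of Theorem 1 gives patterns for $[1]$ and $[\rho]$. By Lemma 2, $[\rho+1]$ is defined by a root to which $P_\rho$ is attached by a down edge. For $\mathrm{Des}_\lambda\Phi$, attach a pattern for $\Phi$ by a new down edge to each node $a_n$ of $P_\lambda$.

Finally, let $P$ define $\Theta$ and let $Q$ define $\Psi$. Attach a copy of $Q$ by a new near edge to each node of $P$ that is reached from the root without down edges, the root included. Compare the resulting game on $X$ with the game of $P$ on $\partial_\Psi X$. As long as only near edges of $P$ are used, the current set $Y$ in the former game is open and corresponds to $Y\cap\partial_\Psi X$ in the latter. The copies of $Q$ restrict Builder exactly to moves in $Y\cap\partial_\Psi X$. After the first down edge the two games coincide, because $\partial_\Psi X$ is closed downwards. So the new pattern defines $\Theta\lhd\Psi$. ■

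There are two cases in the elimination of $*$. In the first, the type on the right has a first element, and there is a largest open set avoiding it.

**Lemma 9.** *Let $\nu$ be $1$, $2$, $\lambda$, $\rho$, or $\rho+1$. Then $[\nu]$ is simple, and $\Phi*[1+\nu]=\Phi\lhd[\nu]$ for every property $\Phi$.*

*Proof.* We claim that $X$ forces $1+\nu$ iff $\partial_{[\nu]}X\ne\emptyset$. Lemma 2 gives the implication from right to left, and also its converse for $\lambda$ and $\rho$. Three cases remain.

If $\partial_{[1]}X=\emptyset$, then $X$ is discrete, so the prior that ties all worlds is reliable. Conversely, this prior is reliable only on discrete spaces. Thus avoiding $2$ means being discrete, and $[2]=[1]\lhd[1]$ is simple. The other $[\nu]$ are heads.

If $\partial_{[2]}X=\emptyset$, then every world has a discrete punctured neighborhood. Being open, it consists of isolated points of $X$. So the closed set of non-isolated points is discrete, as is its complement. This gives a reliable prior with two levels, which omits $3$.

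If $X$ forces $1+\rho+1\equiv\rho+1$, then by Lemma 2 some ${\Downarrow}y$ forces $\rho\equiv1+\rho$. Again by Lemma 2, there is $x\sqsubset y$ such that $V\cap{\Downarrow}y$ forces $\rho$ for every punctured neighborhood $V$ of $x$. Each such $V$ contains $y$, so it forces $\rho+1$. This proves the claim.

By the claim and Lemma 7(a), an open set avoids $1+\nu$ iff it misses $\partial_{[\nu]}X$. So $\partial_{[\nu]}X$ is the least closed set whose complement avoids $1+\nu$, and the equality follows. ■

In the second case the type on the right is $\lambda$, and there may be no largest open set avoiding it. We therefore have to combine infinitely many such sets. We trim them first, as in the classical proof that regular Lindelöf spaces are normal.

**Lemma 10.** *If $\Phi$ is simple, then $\Phi*[\lambda]$ is a finite disjunction of simple properties.*

*Proof.* Either $\Phi$ is a head $\Theta$, or $\Phi=\Theta\lhd\Psi$. In the first case put $\Psi^+=[\lambda]$, and $F'=F$ for closed $F$. In the second put $\Psi^+=\Psi*[\lambda]$ and $F'=\partial_\Psi F$. In both cases $F'$ is closed, and $F$ has $\Phi$ iff $F'$ has $\Theta$. We will show that
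$$\Phi*[\lambda]=\mathrm{Des}_\lambda\Phi\ \vee\ (\Theta\lhd\Psi^+). \tag{2}$$
This suffices. By induction, $\Psi^+$ is a finite disjunction of simple properties. Since $\Theta$ is prime, Lemma 7(a,c) shows that $\Theta\lhd\Psi^+$ is one as well.

Fix $X$ and put $K=\partial_{\Psi^+}X$. Call a set *small* if it is open and avoids $\lambda$. Finite unions of small sets are small by Lemma 1(a). The left-hand side of (2) says that the complement of every small set has $\Phi$.

[$\Leftarrow$] Let $U$ be small and $F=X\setminus U$. Suppose that a descent witnesses $\mathrm{Des}_\lambda\Phi$. If all its terms were in the open set $U$, it would be a descent in $U$, contrary to Lemma 3. So some $x_n$ is in $F$. Then $F$ includes ${\Downarrow}x_n$ and has $\Phi$.

Suppose instead that $K$ has $\Theta$. It is enough to see that $K\subseteq F'$. In the first case this holds because $K$ misses $U$. In the second, let $x\in K$ and let $V$ be a punctured neighborhood of $x$. Then $V$ has $\Psi*[\lambda]$ and $V\cap U$ is small, so $V\cap F$ has $\Psi$. By Lemma 7(b), $x\in F'$.

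[$\Rightarrow$] Assume that $X$ lacks $\mathrm{Des}_\lambda\Phi$ and that $K$ lacks $\Theta$. We construct a small set whose complement lacks $\Phi$.

*Step 1.* For every $y\notin K$ there are an open $W_y\ni y$ and a small $U_y$ such that, for all closed $F$ and $C$,
$$F\cap U_y\subseteq C\quad\text{implies}\quad F'\cap W_y\subseteq C'. \tag{3}$$
Take a punctured neighborhood $V$ of $y$ lacking $\Psi^+$, and put $W_y=V\cup\{y\}$. In the first case $W_y$ is small by Lemma 1(a), and we put $U_y=W_y$.

In the second case choose a small $U_y\subseteq V$ such that $V\setminus U_y$ lacks $\Psi$. Suppose that $F\cap U_y\subseteq C$ and $z\in F'\cap W_y$. Every punctured neighborhood of $z$ includes one, say $Z$, that lies within $V$. The space $Z\cap F$ has $\Psi$. It is the union of its closed subsets $(Z\cap F)\setminus U_y$ and $Z\cap F\cap C$, and the former lacks $\Psi$. As $\Psi$ is prime, $Z\cap C$ has $\Psi$. So $z\in C'$ by Lemma 7(b).

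*Step 2.* Enumerate $X$ as $d_0,d_1,\ldots$. Let $C_n$ be the union of those sets ${\Downarrow}d_j$, with $j<n$, that lack $\Phi$. The sets $C_n$ are closed and increasing, and they lack $\Phi$ because $\Phi$ is prime. Enumerate $X\setminus K$ as $y_0,y_1,\ldots$ (the list may be finite or empty), and put
$$U=\bigcup_n\,(U_{y_n}\setminus C_n).$$
We claim that the open set $U$ is small. Otherwise it has a $\lambda$-descent $(x_i)$, which is also a descent in $X$. Since $X$ lacks $\mathrm{Des}_\lambda\Phi$, some ${\Downarrow}x_i$, computed in $X$, lacks $\Phi$. It is therefore included in some $C_m$. Hence
$$U\cap{\Downarrow}x_i\subseteq U\cap C_m\subseteq\bigcup_{n<m}U_{y_n}.$$
The set on the left forces $\lambda$ by Lemma 3, while the set on the right is small. Contradiction.

*Step 3.* Let $F=X\setminus U$. For every $n$ we have $F\cap U_{y_n}\subseteq C_n$. So by (3), $F'\cap W_{y_n}$ is included in the closed set $C_n'$, which lacks $\Theta$.

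Suppose that $\Theta$ is principal. Every $z\in F'$ belongs to $K$ or to some $C_n'$, and that closed set includes ${\downarrow}z$. So no such ${\downarrow}z$ has $\Theta$, and $F'$ lacks $\Theta$.

Suppose that $\Theta=[\rho]$. The sets $W_{y_n}$ show that each point of $F'\setminus K$ has a neighborhood in that subspace avoiding $\rho$. By Lemma 1(c), $F'\setminus K$ avoids $1+\rho\equiv\rho$. The closed set $F'\cap K$ also avoids $\rho$. By Lemma 1(a), so does $F'$.

In either case $F$ lacks $\Phi$. ■

We are now ready to prove the main result.

**Theorem 5.** *For every nonzero countable order type $\tau$ there are finitely many learnable spaces $\mathbb E_1,\ldots,\mathbb E_m$ such that the following are equivalent for every learnable space $X$:*

(1) *conditioning and lexicographic revision identify $X$ from some prior omitting $\tau$;*

(2) *some order-preserving method identifies $X$ from a prior omitting $\tau$;*

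(3) *none of $\mathbb E_1,\ldots,\mathbb E_m$ reduces to $X$.*

*Proof.* By Proposition 1, each of the first two conditions says that $X$ avoids $\tau$. Theorem 1 covers $\tau\equiv\eta$. So by Proposition 2 we may assume that $\tau=\kappa_1+\cdots+\kappa_k$, where each $\kappa_i$ is $1$ or regular.

Let $\mathcal Q$ be the class of finite conjunctions of finite disjunctions of simple properties. Call $\mu$ a *block* if it is one of $\kappa$, $1+\kappa$, $\kappa+1$, and $1+\kappa+1$, where $\kappa$ is $1$ or regular. Every block is equivalent to $1$, to some $\lambda$, or to $1+\nu$ with $\nu$ as in Lemma 9.

We claim that $\mathcal Q$ is closed under $\Phi\mapsto\Phi*[\mu]$ for every block $\mu$. This operation preserves conjunctions by its definition. It preserves finite disjunctions because the open sets avoiding $\mu$ are closed under finite unions. The latter is trivial for $1$, follows from Lemma 1(a) for $\lambda$, and follows from the proof of Lemma 9 for $1+\nu$. So it suffices to consider simple $\Phi$. For these we have $\Phi*[1]=\Phi$, and Lemmas 8, 9, and 10 cover the other blocks.

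Next, $[\kappa_1+\cdots+\kappa_j+e]$ belongs to $\mathcal Q$ for $1\le j\le k$ and $e\in\{0,1\}$. For $j=1$ this holds because $[\mu]=[1]*[\mu]$. For the inductive step, apply Lemma 6 with $\alpha=\kappa_1+\cdots+\kappa_{j-1}$ and $\beta=\kappa_j+e$. Both $[\alpha]$ and $[\alpha+1]$ are in $\mathcal Q$, and both $\beta$ and $1+\beta$ are blocks.

Hence $[\tau]\in\mathcal Q$. By distributivity, $[\tau]=\bigvee_{i=1}^m\bigwedge_{j}\Phi_{ij}$ for finitely many simple $\Phi_{ij}$. By Lemma 8, each $\Phi_{ij}$ is defined by a pattern $P_{ij}$. Let $\mathbb E_i$ be the disjoint union, over $j$, of the spaces $\mathbb D_{P_{ij}}$, with all their observables. It is learnable, and it reduces to $X$ iff each of its parts does. By Lemma 5, this happens iff $X$ has $\bigwedge_j\Phi_{ij}$. ■

Finitely many obstructions cannot always be replaced by one.

**Proposition 3.** *For $\tau=\omega+\omega^*$, the least possible $m$ in Theorem 5 is $2$.*

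*Proof.* Put
$$A=\mathrm{Des}_{\omega^*}[\omega+1],\qquad B=[\omega+1]\lhd[\omega^*],\qquad C=[\omega]\lhd[\omega^*].$$
Lemmas 6 and 9 and equation (2) give $[\tau]=(A\vee B)\wedge C$. Since $B$ implies $C$, this equals $(A\wedge C)\vee B$. So two obstructions suffice.

A single obstruction would reduce to itself, so it would force $\tau$ and have $A$ or $B$. By Lemmas 5 and 8, it would pass that property to every space forcing $\tau$. We rule out both possibilities.

Take the disjoint union of two chains $L_1=\omega^*+\omega^*+\cdots$ and $L_2=\cdots+\omega+\omega$, with the principal final segments of each chain as observables. A subset of either chain forces exactly the types it contains. The space has $A$, thanks to $L_2$. Its $\partial_{[\omega^*]}$ is $L_1$, which contains $\omega$ but not $\omega+1$. So the space forces $\tau$ and lacks $B$.

Now let $P$ be the pattern for $B$: a root with $P_\omega$ attached by a down edge and $P_{\omega^*}$ by a near edge. The space $\mathbb D_P$ has $B$, so it forces $\tau$. For every world $u$ other than the root, ${\Downarrow}u$ is empty or a copy of $\mathbb D_{\omega^*}$, and so avoids $\omega+1$. Hence $\mathbb D_P$ lacks $A$. ■

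## 7. Conclusions and perspectives

We have determined, for every countable order type, when truth-tracking by an order-preserving method requires a prior containing it. The reason is always one of finitely many canonical learning problems, and for indecomposable types it is always the same problem. Well-foundedness turns out to be exceptional. It can be tested by looking for a chain of worlds ordered by their observables, and when the test is passed, the height $\gamma$ of that order gives the optimal general bound $\omega^\gamma$ on Spohn ordinals. Every other nontrivial type, including that of the rationals, can be forced without any corresponding chain.

Several questions remain. Our proof bounds the number of obstructions for a given sum, but we have not determined their least number in general. We have also considered one forbidden type at a time, whereas one could require a single prior to omit several. Finally, conditioning is universal for arbitrary solvable questions, and not just for identifying the actual world [3]. There the agent may choose how finely to distinguish worlds that give the same answer, and it would be interesting to know whether finitely many obstructions still suffice.
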